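# FedNCA: A Spectral Dichotomy for Stable Non-Convex Federated Learning with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained by Federated Learning (FL) should depend little on which clients happened to participate. We ask how many clients are needed, in arbitrary dimension, for two runs with a shared seed and independent clients to return nearby $\epsilon$-stationary points of a non-convex population loss. For client losses with bounded gradients and bounded, Lipschitz Hessians, the answer is governed by the negative part of the Hessian spectrum. Suppose that each client has at most $k$ eigenvalues below $-c\epsilon^2$ at each point, in directions that may vary with the client and the point. Then $\mathcal O(k\epsilon^{-10})$ clients suffice, and $\mathcal O(k^2\epsilon^{-12})$ suffice with efficient computation. Our algorithm, FedNCA, adds an unbiased proximal term that cancels the expansion in these directions except at rare jumps. Conversely, every algorithm needs $k^{1-o(1)}$ clients in the worst case when $k$ eigenvalues may reach $-\epsilon^2\log^{14}k$. Hence the number of clients is polynomial in $1/\epsilon$ if and only if the permitted negative eigenvalues decay at a polynomial rate.

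## 1 INTRODUCTION

In cross-device FL (McMahan et al., 2017), a model is trained on a random sample of clients and deployed to all of them. Stability asks that the model change little when this sample changes. For smooth convex losses, gradient steps are non-expansive, and stability follows in every dimension (Hardt et al., 2016; Ahn et al., 2022). For non-convex losses, each step can multiply the distance between two runs by a constant. Tiny perturbations do produce different networks in practice (Summers & Dinneen, 2021).

FedSAGD (Anonymous) addresses this problem by combining a proximal term with weight decay $\mu$. Its stability bound is proportional to $(1-(1-\Gamma)^T)/\Gamma$, so it stays bounded in the number of rounds $T$. However, the bound does not decrease with the number of clients. For $Z$-Lipschitz losses and large $T$, it is at least of order $Z/\mu$, the radius to which weight decay confines the iterates in any case.

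This leaves the underlying question open: when can a proximal term, or any other mechanism, make non-convex training insensitive to participation? We determine exactly which bounds on the negative Hessian spectrum make this possible with polynomially many clients.

### 1.1 MAIN CONTRIBUTIONS

We introduce FedNCA (negative-curvature anchoring). Like FedSAGD, it broadcasts the model and one extra vector, and each client uploads one vector. All results assume bounded gradients and bounded, Lipschitz Hessians.

- **Dimension-free stability.** FedNCA needs a number of clients that is linear in the number of significantly negative eigenvalues, or quadratic with an efficient anchor (Theorem 3.5). The positive spectrum needs only the usual smoothness bound.
- **A nearly matching lower bound.** The linear dependence is optimal up to $k^{o(1)}$ for every algorithm, with unlimited computation and communication (Theorem 3.6). The two bounds give the dichotomy (Corollary 3.7).
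- **Long horizons.** Suppose weight decay dominates all but $k$ negative eigenvalues. Outside an event of explicitly bounded probability, we obtain a bound of FedSAGD's form with an extra factor $1/s$, where $s$ is the cohort size (Theorem 4.2). With growing cohorts, two independent runs stay close forever with high probability (Corollary 4.4).

## 2 RELATED WORK

**Stability in centralized learning.** Hardt et al. (2016) applied the stability framework of Bousquet & Elisseeff (2002) to gradient methods. Richards & Rabbat (2021) showed that the most negative Hessian eigenvalue controls the expansion between two runs. Our algorithm replaces it by the $(k+1)$-st most negative one. Isotropic noise also stabilizes training (Mou et al., 2018), but it is costly in directions of positive curvature. Dimension-free analyses of such noise, as in Zhang et al. (2024), bound the effective rank of the whole Hessian.

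**Stability in federated learning and reproducibility.** Yuan et al. (2022) studied generalization to unseen clients, and Sun et al. (2024) studied the stability of FL under replacement of one example. FedSAGD replaces a client. We also allow all clients to be resampled, which is a metric version of replicability (Impagliazzo et al., 2022; Hopkins et al., 2025). The reproducibility bounds of Ahn et al. (2022) and Zhang et al. (2023) concern convex and convex-concave problems. Exact replicability has a cost that grows with the dimension, even for mean estimation (Bun et al., 2023; Hopkins et al., 2024). Lemma D.3 is a version of that fact.

**Techniques.** Our anchors use correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007) and dithering (Schuchman, 1964). Coupling a few unstable modes while dissipation handles the rest is a known idea for stochastic PDEs (Hairer & Mattingly, 2006). Here the modes depend on the data, and the coupling must come from a seed alone. Our lower bound uses a chain, as in Carmon et al. (2020), a periodic objective, as in Hollender & Zampetakis (2023), and exponential clustering, as in Miller et al. (2013).

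## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARIES

Clients $i$ are drawn from a distribution $\mathcal C$ and have twice differentiable losses $F_i:\mathbb R^d\to\mathbb R$. The objective is
$$f(x)=\mathbb E_{i\sim\mathcal C}F_i(x).$$
A point is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A symmetric matrix $H$ has eigenvalues $\lambda_1(H)\le\lambda_2(H)\le\cdots$. Its negative part $H_-$ is obtained by replacing each eigenvalue $\lambda$ by $\max\{-\lambda,0\}$.

**Assumption 3.1.** *(Regularity). For all $i,x,y$,*
$$\|\nabla F_i(x)\|\le Z,\qquad \|\nabla^2F_i(x)\|\le L,\qquad \|\nabla^2F_i(x)-\nabla^2F_i(y)\|\le\rho\|x-y\|.$$

**Assumption 3.2.** *(Initial gap). $f(0)-\inf f\le\Delta$.*

**Assumption 3.3.** *(Spectral envelope). For a known sequence $L\ge\gamma_1\ge\gamma_2\ge\cdots\ge0$, we have $\lambda_j(\nabla^2F_i(x))\ge-\gamma_j$ for all $i$, $x$ and $j\le d$.*

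The envelope $\gamma_j\equiv0$ describes convex clients, and $\gamma_j\equiv L$ adds no restriction. Nothing is assumed about eigenvectors. We define
$$N(t)=\#\{j:\gamma_j>t\}.$$

Throughout, $L,Z,\rho,\Delta$ and a tolerance $r$ are fixed positive numbers. Constants $c,C$ may depend on them, but never on $d$, $k$, $\epsilon$ or the envelope.

### 3.2 STABILITY BOUNDS ANALYSIS

An algorithm receives the losses of $m$ i.i.d. clients and a random seed, and may process them in any way.

**Definition 3.4.** *(Cohort stability). Run an algorithm twice, with the same seed and independent samples of $m$ clients. The pair of runs succeeds if both outputs are $\epsilon$-stationary and are within distance $r$ of each other. Let $m^*(\epsilon)$ be the least $m$ such that, in every dimension, some algorithm succeeds with probability at least $0.9$ on every population satisfying Assumptions 3.1–3.3.*

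On success, the losses of the two models differ by at most $Zr$ on every client, including unseen ones.

**Theorem 3.5.** *(Upper bound). Let $\epsilon\le c$, and suppose $k=\max\{1,N(\epsilon^2/(500\Delta))\}$ is finite. Then*
$$m^*(\epsilon)\le Ck\,\epsilon^{-10}.$$
*FedNCA attains this bound in $\mathcal O(\epsilon^{-2})$ rounds with the Gaussian anchor. With the efficient dithered anchor, $Ck^2\epsilon^{-12}$ clients suffice.*

**Theorem 3.6.** *(Lower bound). For all sufficiently large $k$ and all $0<\epsilon\le\sqrt{\gamma_k}/\log^7k$,*
$$m^*(\epsilon)\ge k^{1-o(1)},$$
*where the $o(1)$ term depends only on $k$. This holds in dimension at most $k$, and even if the required success probability is only $0.1$.*

The proofs are in Appendices C and D.

**Corollary 3.7.** *(Dichotomy). The quantity $m^*(\epsilon)$ is polynomially bounded in $1/\epsilon$ if and only if $\gamma_j=\mathcal O(j^{-a})$ for some $a>0$. If $\gamma_j=Lj^{-1/p}$ for a fixed $p>0$, then as $\epsilon\to0$,*
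$$\epsilon^{-2p+o(1)}\le m^*(\epsilon)\le\mathcal O_p(\epsilon^{-2p-10}).$$

*Proof.* The upper bounds follow from Theorem 3.5. Conversely, suppose $m^*(\epsilon)\le\epsilon^{-b}$ for small $\epsilon$. For large $k$ with $\gamma_k>0$, Theorem 3.6 gives $k^{1/2}\le(\sqrt{\gamma_k}/\log^7k)^{-b}$. Hence $\gamma_k\le k^{-1/b}\log^{14}k$. For the power law, apply Theorem 3.6 with $k=\lfloor\epsilon^{-2p}/\log^{15p}(1/\epsilon)\rfloor$. ∎

Table 1: Clients needed for cohort stability in arbitrary dimension, under Assumptions 3.1–3.3.

| Envelope | Lower bound | Upper bound |
|---|---|---|
| $\gamma_j=L$ for $j\le k$, then $0$ | $k^{1-o(1)}$ if $\epsilon\le\sqrt L/\log^7k$ | $\mathcal O(k\epsilon^{-10})$ |
| $\gamma_j=Lj^{-1/p}$ | $\epsilon^{-2p+o(1)}$ | $\mathcal O_p(\epsilon^{-2p-10})$ |
| No polynomial decay | Not polynomially bounded | – |

## 4 METHODOLOGY

### 4.1 FEDNCA ALGORITHM

Fix $k\ge1$. Each client defines
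$$\tau_i(x)=\max\{0,-\lambda_{k+1}(\nabla^2F_i(x))\},\qquad G_i(x)=\big(\nabla^2F_i(x)+\tau_i(x)I\big)_-,$$
with $\tau_i=0$ if $k\ge d$. Adding $G_i(x)$ to the Hessian raises every eigenvalue below $-\tau_i(x)$ to that level. The client needs its $k+1$ lowest eigenpairs, which we assume are computed exactly.

---
**Algorithm 1** FedNCA

1. **Input:** rank $k$, weight decay $\mu\in[0,L]$, step size $\eta=1/(2L)$, and independent random maps $V_0,V_1,\dots$ drawn from the seed. Set $x_0=0$.
2. **For** $t=0,1,\dots,T-1$:
   - The server broadcasts $x_t$ and $v_t=V_t(x_t)$ to a cohort $\mathcal S_t$ of $s_t$ clients.
   - Client $i$ uploads $g_t^i=\nabla F_i(x_t)+G_i(x_t)v_t$.
   - The server sets $x_{t+1}=x_t-\eta\big(s_t^{-1}\sum_{i\in\mathcal S_t}g_t^i+\mu x_t\big)$.
3. **Output:** $x_{t^*}$, where the seed chooses $t^*$ uniformly from $\{0,\dots,T-1\}$.
---

**Anchored proximal term.** Put $a_t=x_t-v_t$. The update averages gradient steps, taken at $x_t$, on the local objectives
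$$F_i(x)+\tfrac12\langle x-a_t,\,G_i(x_t)(x-a_t)\rangle+\tfrac\mu2\|x\|^2.$$
The proximal terms of FedProx (Li et al., 2020) and FedSAGD are centered using $x_t$, which differs between two runs. Our anchor $a_t$ has mean $x_t$, but two nearby runs can choose the same anchor. The term is therefore unbiased within each run, yet pulls the runs together.

**Definition 4.1.** *(Anchor). A random map $V:\mathbb R^d\to\mathbb R^d$ is a $(\sigma,q,\beta)$-anchor if there is a random matrix $M$ with $\mathbb EM=I$ such that, for all fixed $x,y$ and $\delta=x-y$,*
$$\mathbb EV(x)=0,\qquad \operatorname{Cov}V(x)\preceq\sigma^2I,\qquad \operatorname{Cov}(M\delta)\preceq\tfrac2q\|\delta\|^2I,$$
$$\Pr[V(x)-V(y)\ne M\delta]\le\beta\|\delta\|.$$

We call the last event a *jump*. Lemma A.2 verifies two constructions.

**Gaussian anchor.** Draw $a(x)\sim\mathcal N(x,\sigma^2I)$ by correlated sampling, and put $V(x)=x-a(x)$. This is a $(\sigma,\infty,1/\sigma)$-anchor. We do not claim that it can be sampled efficiently.

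**Dithered anchor.** Let $w=\sigma\sqrt{12q}$ and $\operatorname{saw}(u)=u-w\operatorname{round}(u/w)$. With independent $\xi_j\sim\mathcal N(0,I)$ and $b_j\sim\mathrm{Unif}[0,w]$, put
$$V(x)=\frac1q\sum_{j=1}^q\xi_j\operatorname{saw}(\langle\xi_j,x\rangle+b_j).$$
This is a $(\sigma,q,\sqrt q/\sigma)$-anchor, and it takes $\mathcal O(qd)$ operations.

### 4.2 STABILITY AND CONVERGENCE ANALYSIS

The *population run* is Algorithm 1 with the cohort average replaced by the expectation over $\mathcal C$. It depends only on $\mathcal C$ and the seed.

**Proof sketch.** Without a jump, the difference between two runs evolves on average through $\nabla^2F_i+G_i$, whose eigenvalues are at least $-\gamma_{k+1}$. The matrices $G_i$ differ between the runs, but this difference multiplies the centered vector $v_t$. Its effect is controlled by a Frobenius norm, so it costs $k$ rather than $d$. The full proof is in Appendix B.

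**Theorem 4.2.** *(Stability). Suppose Assumptions 3.1 and 3.3 hold. Let $\alpha>0$, and let $V_t$ be a $(\sigma_t,q,\beta_t)$-anchor, where*
$$\sigma_t^2\le\sigma^2\le\frac{\alpha L}{32k\rho^2},\qquad q\ge\frac{8kL}{\alpha}.\tag{1}$$
*Compare a run $(x_t)$ with a run $(\bar x_t)$ that uses the same seed. Assume that all cohorts are independent of the seed, and that one of the following holds.*

*(i) The two cohorts of each round differ in at most one client. Put $\nu_t=2/s_t$.*

*(ii) Each $\mathcal S_t$ is an i.i.d. sample, with arbitrary dependence between rounds, and $(\bar x_t)$ is the population run. Put $\nu_t=s_t^{-1/2}$.*

*Define $\Theta=(Z^2+kL^2\sigma^2)^{1/2}$, $\Gamma=\eta(\mu-\gamma_{k+1}-\alpha)$, and*
$$B_0=0,\qquad B_{t+1}=(1-\Gamma)B_t+\eta\Theta\nu_t.$$
*For every $T\le\infty$ there is an event $\mathcal E$ such that, for all finite $t\le T$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|x_t-\bar x_t\|^2\big]\le B_t^2,\qquad \Pr[\mathcal E^c]\le\sum_{u<T}\Big(\beta_uB_u+\frac{\rho^2B_u^2}{\alpha^2}\Big).$$

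In case (i), with constant cohort size $s$ and $\Gamma\neq0$, this gives
$$B_T=\frac{1-(1-\Gamma)^T}{\Gamma}\cdot\frac{2\eta\Theta}{s}.$$
For $\Gamma>0$ this is bounded in $T$, although with constant parameters the bound on $\Pr[\mathcal E^c]$ grows linearly in $T$.

**Theorem 4.3.** *(Convergence). Let $f_\mu=f+\frac\mu2\|\cdot\|^2$. Under Assumptions 3.1 and 3.2, the population run satisfies*
$$\sum_{t<T}\mathbb E\|\nabla f_\mu(\bar x_t)\|^2\le4L\Delta+kL^2\sum_{t<T}\sigma_t^2.$$

**Corollary 4.4.** *(Infinite horizon). Suppose Assumptions 3.1–3.3 hold, $0<\mu\le L$ and $\gamma_{k+1}\le\mu/2$. Use i.i.d. cohorts of size $s(t+1)^6$ and suitably scaled Gaussian anchors. With probability at least $1-C_\mu\sqrt{k/s}$, two runs with the same seed and independent clients satisfy*
$$\sup_t\|x_t-x_t'\|\le r,\qquad \|x_t-x_t'\|\to0,\qquad \nabla f_\mu(x_t)\to0.$$
*The constant $C_\mu$ also depends on $\mu$.*

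**Corollary 4.5.** *(Population spectrum). Suppose Assumptions 3.1 and 3.2 hold, but only $\nabla^2f$ satisfies the envelope. If groups of clients may pool their Hessians, then success probability $0.9$ is attained with $Ck\epsilon^{-14}\log(d/\epsilon)$ clients, for $k$ and $\epsilon$ as in Theorem 3.5.*

## 5 EXAMPLES

**Client-specific non-convex features.** Let $F_i(x)=R_i(x)+h_i(W_ix)$, where $R_i$ is convex and $W_i$ has $k$ rows. The Hessian is positive semidefinite on $\ker W_i$, so we may take $\gamma_{k+1}=0$. Under Assumptions 3.1 and 3.2, $\mathcal O(k\epsilon^{-10})$ clients suffice. The matrices $W_i$ may jointly span $\mathbb R^d$, and each $R_i$ may have a Hessian of full rank.

**Schatten bounds on examples.** For $p\ge1$, the Schatten norm $\|H_-\|_{S_p}$ is the distance from $H$ to the positive semidefinite cone, so it is convex in $H$. A bound $\Lambda$ on this norm for each example therefore passes to each client, whatever its number of examples. It gives $\gamma_j\le\Lambda j^{-1/p}$, which lies on the polynomial side of the dichotomy.

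## 6 CONCLUSION

For losses with bounded gradients and bounded, Lipschitz Hessians, cohort stability has polynomial cost exactly when the envelope of the negative spectrum decays polynomially. An anchored proximal term attains nearly the best dependence on the number of negative directions. We have not determined the optimal power of $\epsilon$. It also remains open whether Hessian continuity can be dropped, and whether the linear dependence on $k$ can be attained efficiently.

## A PRELIMINARY LEMMAS

**Lemma A.1.** *(Correlated sampling). One seed can generate a sample from every density with respect to a fixed $\sigma$-finite measure, so that the samples from $p$ and $p'$ differ with probability at most $2\,\mathrm{TV}(p,p')$.*

*Proof.* Take a Poisson process of triples $(a,u,t)$, with intensity equal to the base measure times Lebesgue measure on $[0,\infty)^2$. For a density $p$, return $a$ from the triple of least $t$ with $u\le p(a)$. This has law $p$. The earliest triple under $\max(p,p')$ also lies under $\min(p,p')$ with probability $(1-\mathrm{TV})/(1+\mathrm{TV})$. In that case the samples agree. ∎

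**Lemma A.2.** *The two anchors of Section 4.1 have the stated parameters.*

*Proof.* For the Gaussian anchor, take $M=I$. Pinsker's inequality bounds the total variation distance by $\|\delta\|/(2\sigma)$, so Lemma A.1 applies.

For the dithered anchor, condition on the $\xi_j$. The sawtooth values are then independent and uniform on $[-w/2,w/2]$. Thus $V(x)$ has mean zero and covariance $w^2I/(12q)=\sigma^2I$.

Take $M=q^{-1}\sum_j\xi_j\xi_j^\top$. Then $\operatorname{Cov}(M\delta)=(\|\delta\|^2I+\delta\delta^\top)/q$. A jump requires one of the $q$ rounded integers to differ between $x$ and $y$. This has probability at most $q\,\mathbb E|\langle\xi_1,\delta\rangle|/w\le\sqrt q\|\delta\|/\sigma$. ∎

**Lemma A.3.** *Under Assumption 3.1,*
$$-\tau_i(x)I\preceq\nabla^2F_i(x)+G_i(x)\preceq LI,$$
$$\|G_i(x)\|_F^2\le kL^2,\qquad \|G_i(x)-G_i(y)\|_F^2\le8k\rho^2\|x-y\|^2.$$
*The two Frobenius bounds also hold for averages over clients.*

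*Proof.* The eigenvalues of $\nabla^2F_i+G_i$ are $\max\{\lambda_j,-\tau_i\}$. Also, $G_i$ has rank at most $k$ and norm at most $L$. This proves the first two claims.

Write $A_x=\nabla^2F_i(x)+\tau_i(x)I$ and $D=G_i(x)-G_i(y)$. Weyl's inequality gives $\|A_x-A_y\|\le2\rho\|x-y\|$. The matrix $G_i(x)$ is the Frobenius projection of $-A_x$ onto the positive semidefinite cone. Projections are firmly non-expansive, and $D$ has rank at most $2k$, so
$$\|D\|_F^2\le\langle D,A_y-A_x\rangle\le\sqrt{2k}\,\|D\|_F\cdot2\rho\|x-y\|.$$
The claim for averages follows from the triangle inequality. ∎

## B STABILITY OF FEDNCA

For a cohort $\mathcal S$, let $f_{\mathcal S}$ and $G_{\mathcal S}$ denote cohort averages, and put
$$\Psi_{\mathcal S}(x)=x-\eta\big(\nabla f_{\mathcal S}(x)+G_{\mathcal S}(x)V(x)+\mu x\big).$$

**Lemma B.1.** *Suppose Assumption 3.1 and (1) hold. Fix $\mathcal S$ and points $x,y$, with $\delta=x-y$ and $\|\delta\|\le\alpha/\rho$. If $\tau_i(y)\le\gamma$ for all $i\in\mathcal S$, then*
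$$\mathbb E_V\big[\mathbf 1_{\text{no jump}}\|\Psi_{\mathcal S}(x)-\Psi_{\mathcal S}(y)\|^2\big]\le\big(1-\eta(\mu-\gamma-\alpha)\big)^2\|\delta\|^2.$$

*Proof.* Write $H=\nabla^2f_{\mathcal S}(y)$ and $G=G_{\mathcal S}$. Taylor's formula gives
$$\nabla f_{\mathcal S}(x)-\nabla f_{\mathcal S}(y)=H\delta+e,\qquad \|e\|\le\rho\|\delta\|^2/2\le\alpha\|\delta\|/2.$$
Without a jump, $\Psi_{\mathcal S}(x)-\Psi_{\mathcal S}(y)=U-\eta W$, where
$$U=\big[I-\eta(\mu I+H+G(y))\big]\delta-\eta e,$$
$$W=G(y)(M-I)\delta+(G(x)-G(y))V(x).$$
The vector $W$ is defined on every outcome. We may therefore drop the indicator and bound $\mathbb E\|U-\eta W\|^2$.

The vector $U$ is deterministic. By Lemma A.3 and $\eta(\mu+L)\le1$,
$$\|U\|\le a\|\delta\|,\qquad a:=1-\eta(\mu-\gamma-\alpha/2)\ge\tfrac12.$$
The vector $W$ has mean zero. By Definition 4.1, Lemma A.3 and (1),
$$\mathbb E\|W\|^2\le\big(4kL^2/q+16k\rho^2\sigma^2\big)\|\delta\|^2\le\alpha L\|\delta\|^2.$$
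Since $\eta L=1/2$,
$$\mathbb E\|U-\eta W\|^2\le(a^2+\eta\alpha/2)\|\delta\|^2\le(a+\eta\alpha/2)^2\|\delta\|^2.\qquad∎$$

**Proof of Theorem 4.2.** Let $\delta_t=x_t-\bar x_t$. Let $\mathcal E_t$ be the event that every round $u<t$ has $\|\delta_u\|\le\alpha/\rho$ and no jump. If $\bar\Psi_t$ is the update map of the second run, then
$$\delta_{t+1}=\big[\Psi_{\mathcal S_t}(x_t)-\Psi_{\mathcal S_t}(\bar x_t)\big]+\big[\Psi_{\mathcal S_t}(\bar x_t)-\bar\Psi_t(\bar x_t)\big].$$

Condition on all cohorts and on $V_0,\dots,V_{t-1}$. This fixes $x_t$, $\bar x_t$ and $\mathcal E_t$, while $V_t$ remains independent. Lemma B.1, with $\gamma=\gamma_{k+1}$, bounds the $L^2$ norm of the first bracket on $\mathcal E_{t+1}$ by $(1-\Gamma)\|\mathbf 1_{\mathcal E_t}\delta_t\|_{L^2}$.

For a fixed client and point,
$$\mathbb E\|\nabla F_i(y)+G_i(y)V_t(y)\|^2\le\Theta^2.$$
In case (i), the second bracket is $\eta/s_t$ times a difference of two such vectors. In case (ii), it is $\eta$ times a centered average of $s_t$ such vectors. These are i.i.d. given the seed, because $\bar x_t$ depends only on the seed. In both cases the second bracket has $L^2$ norm at most $\eta\Theta\nu_t$.

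Minkowski's inequality and induction give $\|\mathbf 1_{\mathcal E_t}\delta_t\|_{L^2}\le B_t$. Definition 4.1 and Chebyshev's inequality then give
$$\Pr[\mathcal E_t\setminus\mathcal E_{t+1}]\le\beta_tB_t+\rho^2B_t^2/\alpha^2.$$
Take $\mathcal E=\bigcap_{t\le T}\mathcal E_t$. ∎

## C CONVERGENCE AND CLIENT COMPLEXITY

**Proof of Theorem 4.3.** The update direction of the population run is an unbiased estimate of $\nabla f_\mu(\bar x_t)$, with variance at most $kL^2\sigma_t^2$. Since $f_\mu$ is $1/\eta$-smooth,
$$\mathbb Ef_\mu(\bar x_{t+1})\le\mathbb Ef_\mu(\bar x_t)-\tfrac\eta2\mathbb E\|\nabla f_\mu(\bar x_t)\|^2+\tfrac\eta2kL^2\sigma_t^2.$$
Sum over $t$ and use $f_\mu(0)-\inf f_\mu\le\Delta$. ∎

**Proof of Theorem 3.5.** Use all $m$ clients in every round, and set
$$\mu=0,\quad \alpha=\frac{\epsilon^2}{500\Delta},\quad T=\Big\lceil\frac{800L\Delta}{\epsilon^2}\Big\rceil,\quad \sigma_t^2=\sigma^2=\min\Big\{\frac{\epsilon^2}{200kL^2},\frac{\alpha L}{32k\rho^2}\Big\}.$$
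Theorem 4.3 gives $\mathbb E\|\nabla f(\bar x_{t^*})\|^2\le\epsilon^2/100$. So $\|\nabla f(\bar x_{t^*})\|\le\epsilon/2$ except with probability $0.04$.

For small $\epsilon$ we have $\gamma_{k+1}\le\alpha$, $\eta T\alpha\le1$ and $\Theta\le2Z$. Theorem 4.2(ii) therefore holds with
$$B_t\le e^2\eta T\Theta/\sqrt m\le C\epsilon^{-2}/\sqrt m.$$
Its failure bound and Chebyshev's inequality show that each run satisfies
$$\Pr\Big[\|x_{t^*}-\bar x_{t^*}\|>\min\Big\{\frac r2,\frac\epsilon{2L}\Big\}\Big]\le\frac{C\beta\epsilon^{-4}}{\sqrt m}+\frac{C\epsilon^{-10}}m.\tag{2}$$

The Gaussian anchor has $\beta\le C\sqrt k/\epsilon$. The dithered anchor with $q=\lceil8kL/\alpha\rceil$ has $\beta\le Ck/\epsilon^2$. In each case the stated number of clients makes (2) at most $0.02$.

Both runs are compared with the same population run. With probability at least $0.92$, they are therefore both $\epsilon$-stationary and within $r$ of each other. ∎

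**Proof of Corollary 4.4.** Take $\alpha=\mu/4$, so that $\mu/(8L)\le\Gamma\le1/2$. Put
$$\sigma^2=\min\Big\{\frac{Z^2}{kL^2},\frac{\alpha L}{32k\rho^2}\Big\},\qquad \sigma_t=\frac{\sigma}{t+1}.$$
Then $\Theta\le2Z$ and $\beta_t\le C_\mu\sqrt k\,(t+1)$. Unrolling the recursion gives
$$\sum_t(t+1)B_t=\eta\Theta\sum_{u\ge0}\nu_u\sum_{j\ge0}(u+j+2)(1-\Gamma)^j\le\frac{\eta\Theta}{\Gamma^2\sqrt s}\sum_{u\ge0}\frac{u+2}{(u+1)^3}\le\frac{C_\mu}{\sqrt s}.$$
Theorem 4.2(ii) with $T=\infty$ now yields
$$\Pr[\mathcal E^c]\le C_\mu\sqrt{k/s},\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\|x_t-\bar x_t\|\Big]\le C_\mu/\sqrt s.$$
By Markov's inequality, the last sum is at most $r/2$ for both runs with the stated probability. Finally, Theorem 4.3 shows that $\sum_t\|\nabla f_\mu(\bar x_t)\|^2$ is almost surely finite. ∎

**Proof of Corollary 4.5.** We may assume $k\le d$. Treat the average loss of $b$ independent clients as one client. This preserves $f$ and Assumption 3.1. Use $m=\lceil Ck\epsilon^{-10}\rceil$ such groups, with the parameters of Theorem 3.5.

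The points $\bar x_t$ are independent of the groups. At each of them, the matrix Hoeffding inequality (Tropp, 2012) shows that a group's Hessian differs from $\nabla^2f$ by more than $\alpha$ with probability at most $2d\exp(-b\alpha^2/(32L^2))$.

Take $b=\lceil C\epsilon^{-4}\log(d/\epsilon)\rceil$. By Weyl's inequality and a union bound, $\tau_i(\bar x_t)\le2\alpha$ for all groups and all $t<T$, except with probability $0.01$ per run.

Lemma B.1 uses the bound on $\tau_i$ only at $\bar x_t$. Add this bound to the definition of $\mathcal E_{t+1}$. It is determined before $V_t$ is drawn, so the proof of Theorem 4.2 applies with $\gamma=2\alpha$. The proof of Theorem 3.5 then holds with $e^3$ in place of $e^2$, and its total failure probability is at most $0.1$. ∎

## D LOWER BOUND

We build losses whose stationary points record a trajectory of strongly expanding maps, started near an unknown mean $\theta$. Nearby stationary points then yield identical estimates of $\theta$, which requires many samples. Constants in Appendices D.1–D.3 are absolute.

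### D.1 EXPANDING MAPS

**Lemma D.1.** *Let $A\ge100$ and $Q=\lceil C\log A\rceil$. For every $D$ there is a smooth map $\Phi:\mathbb R^D\to\mathbb R^{QD}$ with the following properties.*

*(a) $\|\Phi\|\le1.1$, and its derivatives of orders one to three have norm at most $CA^3$.*

*(b) If $\|x\|,\|y\|\le3$ and $\|\Phi(x)-\Phi(y)\|\le1$, then $\|x-y\|\le1/A$.*

*Proof.* Let $\phi(x)$ be the function $\zeta\mapsto e^{\mathrm i\langle\zeta,x\rangle}$ in $L^2(\mathcal N(0,2A^2I))$, viewed as a real Hilbert space. Then
$$\|\phi(x)\|=1,\qquad \|\phi(x)-\phi(y)\|^2=2-2e^{-A^2\|x-y\|^2}.$$
Gaussian moment bounds give $\|\phi^{(j)}(x)\|\le CA^j$ for $j\le4$. Define
$$\mathcal K=\big\{A^{-j}\phi^{(j)}(x)[v_1,\dots,v_j]:\ 0\le j\le3,\ \|x\|\le4,\ \|v_l\|\le1\big\}.$$
This compact set contains $0$ and has bounded diameter. It is a union of four $CA$-Lipschitz images of bounded subsets of $\mathbb R^{4D}$. Its $t$-covering numbers are therefore at most $(CA/t)^{4D}$ up to its diameter. By Dudley's inequality, $\mathcal K-\mathcal K$ has Gaussian width at most $C\sqrt{D\log A}$.

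Project onto a finite-dimensional subspace, moving each point of $\mathcal K-\mathcal K$ by at most $0.05$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that a standard Gaussian matrix $W$ with $D'$ rows satisfies
$$\mathbb E\sup_{w\in\mathcal T}\big|\|Ww\|-\sqrt{D'}\|w\|\big|\le C\,\mathbb E\sup_{w\in\mathcal T}|\langle g,w\rangle|$$
for every set $\mathcal T$, where $g$ is standard Gaussian. With $D'=QD$, we obtain a linear map $\Pi$ such that $\big|\|\Pi w\|-\|w\|\big|\le0.1$ on $\mathcal K-\mathcal K$.

Let $\Phi$ be $\Pi\phi$ times a smooth radial cutoff that equals $1$ for $\|x\|\le3$ and $0$ for $\|x\|\ge4$. This gives (a). Part (b) follows from $\sqrt{2-2/e}-0.1>1$. ∎

For large $k$, set
$$A=2\lceil\log k\rceil,\qquad J=1+\Big\lceil\frac{\log(2001k)}{\log(A/2)}\Big\rceil,\qquad n=\Big\lfloor\frac k{3Q^J}\Big\rfloor,\qquad D_j=Q^jn.$$
Then $J\le\log k$. Since $J=\mathcal O(\log k/\log\log k)$ and $Q=\mathcal O(\log\log k)$, we have $n=k^{1-o(1)}$.

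Fix maps $\Phi_j:\mathbb R^{D_{j-1}}\to\mathbb R^{D_j}$ from Lemma D.1, for $1\le j\le J$. Call $y=(y_0,\dots,y_J)$ a *pseudo-orbit* if
$$\|y_0\|\le3,\qquad \|y_j-\Phi_j(y_{j-1})\|\le0.01\quad(1\le j\le J).$$

We use the following property.

> **(P)** Consider a sequence of pseudo-orbits with at most $(A/2)^{J-1}$ steps, in which consecutive last blocks are within $1/2$. Then the blocks $y_0$ of its two endpoints are within $1/A$.

To prove it, suppose that members at most $\ell$ steps apart have blocks $y_j$ within $1/2$. By Lemma D.1(b), their blocks $y_{j-1}$ are within $1/A$. Hence members at most $\ell A/2$ steps apart have blocks $y_{j-1}$ within $1/2$. Start from $j=J$, $\ell=1$, and descend to $j=1$.

### D.2 THE HARD POPULATION

The parameter is $x=(u,y_0,\dots,y_J)$, where $u\in\mathbb R$ acts as a clock. Its dimension is at most $3D_J\le k$. Fix three smooth scalar functions:

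- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Since $\psi\ge0$ and $\psi''$ is bounded, $(\psi')^2\le C\psi$.
- $\chi$ is nonincreasing, equal to $1$ on $[0,5]$ and to $0$ on $[6,\infty)$.
- $h$ is nondecreasing and zero on $[0,4]$, with $h'=1$ on $[5,\infty)$.

Define
$$P(y,z)=100+\chi(\|y\|)\big(\|y-z\|^2-100\big).$$
For $\|z\|\le2$, we have $\min\{\|y-z\|^2,100\}\le P(y,z)\le100$.

Put $\omega=10^{-4}/(J+2)$. For $0\le u\le J+2$ and $0\le j\le J$, define
$$w_j(u)=\psi(u-j)-\psi(u-J-1),\qquad w(u)=-\omega u+10^{-4}\psi(u-J-1).$$
These extend smoothly with period $J+2$. The weights $w_j\ge0$ switch on one at a time, and then switch off together.

For $\theta\in\mathbb R^n$ with $\|\theta\|\le2$, a client is a vector
$$z=\theta+g\,\mathbf 1_{\|g\|\le2},\qquad g\sim\mathcal N(0,I/n).$$
Let $v=\mathbb E\|z-\theta\|^2$, which does not depend on $\theta$. The client's loss is
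$$F_z(x)=w(u)+w_0(u)\big[P(y_0,z)-v\chi(\|y_0\|)\big]+\sum_{j=1}^Jw_j(u)P\big(y_j,\Phi_j(y_{j-1})\big)+\sum_{j=0}^Jh(\|y_j\|).$$
Its derivatives of orders one to three have norm at most $K:=CJA^3$.

Write $e_0=\theta$, $e_j=\Phi_j(y_{j-1})$ and $P_j=P(y_j,e_j)$. The population loss is
$$f_\theta(x)=w(u)+\sum_{j=0}^J\big[w_j(u)P_j+h(\|y_j\|)\big].$$
It satisfies $f_\theta(0)=0$ and $\inf f_\theta\ge-1$.

**Lemma D.2.** *If $\|\nabla f_\theta(x)\|\le cJ^{-5/2}$, then $y$ is a pseudo-orbit and $\|y_0-\theta\|\le0.01$.*

*Proof.* For small $c$, the hypothesis gives $|\partial_uf_\theta|\le\omega/2$. By periodicity, we may take $u\in[0,J+2]$.

Suppose first that $u\in[j,j+1]$ for some $j\le J$. Then
$$\partial_uf_\theta=-\omega+\psi'(u-j)P_j,$$
so $\psi'(u-j)P_j\ge\omega/2$. Both factors are bounded, and $(\psi')^2\le C\psi$. Hence $P_j\ge c'\omega$ and $w_j(u)\ge c'\omega^2$ for an absolute constant $c'>0$. All later weights vanish, so
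$$\nabla_{y_j}f_\theta=w_j(u)\nabla_{y_j}P_j+\nabla_{y_j}h(\|y_j\|).$$
Recall that $\|e_j\|\le2$. There are two cases.

- If $\|y_j\|\ge5$, the first term has a nonnegative radial component, and the second has radial component $1$.
- If $\|y_j\|<5$, the first term is $2w_j(u)(y_j-e_j)$, and the second has a nonnegative inner product with $y_j-e_j$. The norm is then at least $2w_j(u)\sqrt{P_j}\ge2(c')^{3/2}\omega^{5/2}$.

Both cases contradict the hypothesis when $c$ is small. Therefore $u\in[J+1,J+2]$, where
$$\partial_uf_\theta=-\omega+\psi'(u-J-1)\Big(10^{-4}-\sum_jP_j\Big).$$
This forces $\sum_jP_j<10^{-4}$. Thus $\|y_j-e_j\|\le0.01$ for every $j$. ∎

### D.3 IDENTICAL ESTIMATES REQUIRE MANY SAMPLES

**Lemma D.3.** *Let $\theta\sim\mathcal N(0,I/n)$. Given $\theta$, let $S,S'$ be independent samples of size $m$ from $\mathcal N(\theta,I/n)$. Every estimator $\hat\theta$ with finite range and a shared seed satisfies*
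$$\Pr\big[\hat\theta(S)=\hat\theta(S'),\ \|\hat\theta(S)-\theta\|\le0.02\big]\le e^{-2n}+e^{-n/(2m+1)}.$$

*Proof.* Fix the seed, and let $p_a=\Pr[\hat\theta(S)=a]$. At most $e^n$ values have $p_a>e^{-n}$. Multiplying the maximum density of $\theta$ by the volume of a ball gives
$$\Pr[\|\theta-a\|\le0.02]\le(0.02\sqrt e)^n\le e^{-3n}.$$
These values therefore contribute at most $e^{-2n}$.

For the other values, let $Y,Y'$ be the two sample means. They are jointly Gaussian, with coordinatewise correlation $\varrho=m/(m+1)$. The two centered samples are independent of each other and of $(Y,Y')$. Put $H_a(Y)=\Pr[\hat\theta(S)=a\mid Y]\in[0,1]$. Gaussian hypercontractivity (Nelson, 1973) gives
$$\Pr[\hat\theta(S)=\hat\theta(S')=a]=\mathbb E[H_a(Y)H_a(Y')]\le\|H_a\|_{1+\varrho}^2\le p_a^{1+1/(2m+1)}.$$
Summing over the values with $p_a\le e^{-n}$ gives the second term. ∎

### D.4 PROOF OF THEOREM 3.6

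**Rescaling.** Use the losses $\tilde F_z(x)=\Delta F_z(x/R)$, with $R=C'K/\sqrt{\gamma_k}$. Their $j$-th derivatives have norm at most $\Delta K/R^j$ for $1\le j\le3$.

Since $\gamma_k\le L$, we can choose $C'$, depending only on $L,Z,\rho,\Delta,r$, so that Assumptions 3.1 and 3.2 hold, $R\ge4r$, and all Hessians have norm at most $\gamma_k$. The dimension is at most $k$, so Assumption 3.3 holds too.

For large $k$,
$$\frac{\Delta\,cJ^{-5/2}}R\ge\frac{\sqrt{\gamma_k}}{\log^7k}\ge\epsilon.$$
By Lemma D.2, a successful pair of runs therefore yields pseudo-orbits $y,y'$ with
$$\|y_0-\theta\|\le0.01,\qquad \|y_J-y_J'\|\le1/4.\tag{3}$$

Suppose that an algorithm with $m\le n/15$ clients succeeds with probability at least $0.1$ for every $\|\theta\|\le2$. Run it in the experiment of Lemma D.3, extending it arbitrarily to inadmissible inputs. The $2m+1$ Gaussian vectors involved all have norm at most $2$, except with probability $(2m+1)e^{-n/2}$. Thus (3) holds with probability at least $0.09$ for large $k$.

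**Rounding.** Choose a set $\mathcal V$ of pseudo-orbits whose last blocks form a maximal $1/8$-separated subset of all possible last blocks. A volume bound gives $|\mathcal V|\le33^{D_J}$. Join two members of $\mathcal V$ when their last blocks are within $1/2$. This graph does not depend on $\theta$.

Map each pseudo-orbit to a vertex whose last block is within $1/8$ of its own. Map all other outputs to a fixed vertex. From the resulting vertex $a$, use Lemma A.1 with a further shared seed to draw $b\in\mathcal V$ with probability
$$p_a(b)\propto\exp(-\operatorname{dist}(a,b)/200),$$
where $\operatorname{dist}$ is the graph distance. Return the initial block $b_0$ as $\hat\theta$.

**Agreement.** Under (3), the two runs start from equal or adjacent vertices. Their sampling probabilities differ by a factor of at most $e^{1/100}$, so the total variation distance is at most $0.01$. By Lemma A.1, they draw different vertices with probability at most $0.02$.

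**Accuracy.** The normalizing sum of $p_a$ is at least $1$, so
$$\Pr[\operatorname{dist}(a,b)>2000D_J]\le33^{D_J}e^{-10D_J}\le0.002.$$
Outside this event, $y$ is joined to $b$ by at most $2001D_J\le(A/2)^{J-1}$ steps. Property (P) and (3) then give $\|\hat\theta-\theta\|\le1/A+0.01\le0.02$.

The two estimates are thus identical and accurate with probability greater than $0.06$. Lemma D.3 bounds this probability by $e^{-2n}+e^{-5}<0.01$, a contradiction. Hence every algorithm needs more than $n/15=k^{1-o(1)}$ clients. ∎
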